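# A short proof of the divergence-kernel formula for scores of SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ni's divergence-kernel formula, which writes the score of an SDE with multiplicative noise as the conditional mean of a covector damped by a backward adapted schedule. The source term of the covector equation is the divergence of its linear coefficient, so the undamped formula is one integration by parts in the initial point. The schedule only adds a term of conditional mean zero. The proof uses textbook Itô calculus, includes the convergence of the recursion defining the covector, and needs two bounded derivatives of the coefficients instead of four.

**MSC.** 60H10, 60J60, 60H07, 65C30.

**Keywords.** Score function, divergence method, multiplicative noise, backward martingale.

## 1. Introduction

### 1.1. Main results

This paper proves the following theorem of Ni [9, 10] directly in continuous time.

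**Theorem 1** (divergence-kernel score formula for SDEs). *Let the Assumption in Section 2 hold for the Itô equation in $\mathbb R^M$*
$$dx_t=F_t(x_t)\,dt+\sigma_t(x_t)\,dB_t$$
*and for a backward adapted schedule $\alpha$. Let $h_t$ be the density of $x_t$. Consider the covector equation*
$$
\begin{aligned}
d\nu={}&\big((\nabla\sigma\nabla\sigma^\top-\nabla F^\top-\alpha)\nu-\nabla\operatorname{div}F+\nabla^2\sigma\nabla\sigma+\nabla\sigma\,\Delta\sigma\big)\,dt\\
&-\big(\nabla\sigma\,\nu^\top+\nabla^2\sigma+\alpha\sigma^{-1}\big)\,dB,
\qquad \nu_0=\nabla\log h_0(x_0).
\end{aligned}\tag{1}
$$
*Its defining recursion (3) converges in probability, uniformly over the grid, to a continuous process $\nu$. Moreover, $\nu_T$ is integrable and*
$$\nabla\log h_T(x_T)=\mathbb E[\nu_T\mid x_T].$$

Here $\sigma$ is scalar and $\Delta\sigma$ is its Laplacian. Since $\alpha_t$ may depend on the whole future of the path, (1) is not an ordinary Itô equation, and the existence of $\nu$ is part of the claim. The proof has three ingredients.

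- The source terms of (1) that do not contain $\alpha$ are the divergence of the matrix multiplying $\nu$. Hence the solution for $\alpha=0$ is $h_0^{-1}\operatorname{div}(h_0K_t)$, where $K_t=(\partial x_t/\partial x_0)^{-\top}$ and the divergence is taken in $x_0$. Integrating by parts settles this case.
- This case and the Itô isometry show that $\sigma^{-1}dB+\nabla\log h_t(x_t)\,dt$ is a martingale increment in reversed time.
- By variation of constants, a schedule changes $\nu_T$ by integrals of backward adapted weights against centered increments. These have conditional mean zero.

### 1.2. Literature review

The formula is due to Ni [9]. That paper proves one-step kernel and divergence formulas, iterates their mixture along a backward vector process, and transposes the result. It then expands the determinant and the inverse of the Jacobian of an Euler step, and takes a formal limit. None of these steps is needed here.

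The revised version [10] adds a rigorous proof in its Appendix C, and is the closest earlier work. It assumes that the coefficients and four spatial derivatives are bounded, that $\partial_t\sigma$ is bounded, that $h_0$ is positive and $C^1$ with finite Fisher information, and that $\alpha$ is bounded and continuous. We use the same definition of $\nu$ and the same mode of convergence, under weaker hypotheses. The appendices of [10] were not available to us, so we could not compare the two proofs step by step, and some steps may overlap.

The kernel method differentiates the law of the noise. Our Lemma 2 is the martingale argument of Elworthy and Li [2] in its simplest form.

The divergence method differentiates a density transported with the noise held fixed. Such transport is classical for stochastic flows [6], and for additive Gaussian perturbations the resulting formula is known as the target score identity [1]. Our Lemma 3 reaches Ni's covector equation without a determinant and without showing that the flow is a diffeomorphism.

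The two methods meet in the time reversal of diffusions. Our Lemma 4 is a variant of Pardoux's decomposition of the driving noise in the reversed filtration [11]. The idea of deriving such results by integration by parts is also in [4, 7]. Here the lemma takes a few lines, because Lemma 3 supplies the integrability of the score.

Other formulas for derivatives in the terminal variable use martingales on manifolds [13], Skorokhod integrals [8], or a Feynman–Kac representation of the Fokker–Planck equation [12]. We use no Malliavin calculus, no time-reversal theorem, and no regularity theory or bounds for the Fokker–Planck equation.

### 1.3. Structure of paper

Section 2 gives the hypotheses, the recursion, and the textbook facts that we use. Section 3 proves the kernel-differentiation formula, the divergence formula, and Theorem 1, and then discusses the scope of the result.

## 2. Notations and assumptions

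Vectors and covectors are columns, $e_1,\dots,e_M$ is the standard basis, and $[\nabla F]_{ij}=\partial_jF^i$. The divergence of a matrix field $a$ is the column
$$\operatorname{div}a:=\sum_j(\partial_ja)\,e_j.$$
Gradients of densities are weak gradients, which are the usual ones for $C^1$ densities. We set $\nabla\log h:=\nabla h/h$ on $\{h>0\}$. Recall that $\nabla h=0$ a.e. on $\{h=0\}$ when $h\in W^{1,1}$. Coefficients without arguments are evaluated at $(t,x_t)$, and $C$ denotes a constant that may change between lines.

A process $\alpha$ is *backward adapted* if each $\alpha_t$ is measurable for the completed sigma algebra generated by $(x_r)_{t\le r\le T}$.

**Assumption.**

(a) $F$, $\sigma$ and their first two spatial derivatives are jointly continuous. The derivatives of orders one and two are bounded.

(b) $\inf\sigma>0$ and $|\sigma_t(x)-\sigma_r(x)|\le C|t-r|^{1/2}$.

(c) $x_0$ is independent of $B$ and has a density $h_0\in W^{1,1}(\mathbb R^M)$.

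(d) The scalar process $\alpha$ is measurable and bounded by a constant. Its paths are Riemann integrable, that is, continuous at almost every time.

These conditions follow from Assumption 2 of [10].

**The covector equation.** Put $B^0_t:=t$ and
$$a^0:=\nabla\sigma\nabla\sigma^\top-\nabla F^\top,\qquad a^i:=-\nabla\sigma\,e_i^\top\quad(1\le i\le M).$$
These matrix fields and their first derivatives are bounded and continuous. Their divergences are
$$\operatorname{div}a^0=\nabla^2\sigma\nabla\sigma+\nabla\sigma\,\Delta\sigma-\nabla\operatorname{div}F,\qquad \operatorname{div}a^i=-\nabla^2\sigma\,e_i.$$
With sums over $i$ running from $0$ to $M$, equation (1) is therefore
$$d\nu=\sum_i(a^i\nu+\operatorname{div}a^i)\,dB^i-\alpha\,(\nu\,dt+\sigma^{-1}dB).\tag{2}$$

Let $\Delta t=T/N$, $t_n=n\Delta t$ and $\Delta B_n=B_{t_{n+1}}-B_{t_n}$. Write $\lfloor r\rfloor=t_n$ for $r\in[t_n,t_{n+1})$. Following [9, 10], equation (2) means the limit of the recursion started at $\nu^N_0=\nu_0$,
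$$
\begin{aligned}
\nu^N_{n+1}&=A_n\nu^N_n+\sum_i\operatorname{div}a^i\,\Delta B^i_n-\alpha_{t_{n+1}}\big(\nu^N_n\Delta t+\sigma^{-1}\Delta B_n\big),\\
A_n&:=I+\sum_ia^i\Delta B^i_n.
\end{aligned}\tag{3}
$$
The schedule is read at the right endpoint, and all other coefficients at $(t_n,x_{t_n})$.

For $\alpha=0$, equation (2) is a linear Itô equation. Its solution is $\mu:=K\nu_0+\lambda$, where
$$dK=\sum_ia^iK\,dB^i,\quad K_0=I;\qquad d\lambda=\sum_i(a^i\lambda+\operatorname{div}a^i)\,dB^i,\quad\lambda_0=0.\tag{4}$$
Let $K^N_n:=A_{n-1}\cdots A_0$, and let $\mu^N$ solve (3) with $\alpha=0$. These are the Euler approximations of $K$ and $\mu$. Empty products equal $I$.

**Textbook facts.** Let $\mathbb E_z$ be the expectation given $x_0=z$, and let $\|U\|_p:=(\mathbb E_z\sup_t|U_t|^p)^{1/p}$ for $2\le p<\infty$.

*Fact 1 (dependence on the initial point; see [5, §2.8]).* The processes $x$ and $K$ are continuously differentiable in $z$ for every norm $\|\cdot\|_p$. Their derivatives solve the formally differentiated equations. The norms of $J:=\partial x/\partial z$, $K$, $\partial K/\partial z$ and $\lambda$ are bounded uniformly in $z$.

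*Fact 2 (Euler scheme).* Both $\max_n|K^N_n-K_{t_n}|$ and $\max_n|\mu^N_n-\mu_{t_n}|$ tend to zero in probability.

Both facts come from one estimate. If the $b^i$ are bounded and adapted, and $\tau(r)$ is $r$ or $\lfloor r\rfloor$, then the Burkholder–Davis–Gundy and Gronwall inequalities give
$$V_t=R_t+\sum_i\int_0^tb^i_rV_{\tau(r)}\,dB^i_r\quad\Longrightarrow\quad\|V\|_p\le C\|R\|_p.$$
For Fact 1, apply this to (4) and to the difference quotients of $x$ and then of $K$. For Fact 2, write either equation in (4) as $dU=\sum_if^i\,dB^i$. The interpolated Euler error has the form above with $R=\sum_i\int(f^i_{\lfloor r\rfloor}-f^i_r)\,dB^i_r$, and $\|R\|_2\to0$ for each $z$ by dominated convergence.

*Fact 3 (backward Kolmogorov equation; see [3, Ch. 5, §§5–6]).* Fix $t$ and $\Phi\in C_c^\infty$. The function $u_r(z):=\mathbb E[\Phi(x_t)\mid x_r=z]$ is continuous for $r\le t$ and $C^{1,2}$ for $r<t$. Both $u$ and $\nabla u$ are bounded, and $\partial_ru+F\cdot\nabla u+\frac12\sigma^2\Delta u=0$.

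*Fact 4 (Markov property).* Let $\mathcal F_t$ be generated by $x_0$ and $(B_r)_{r\le t}$. Let $\mathcal G_t$ be generated by $x_t$ and $(B_r-B_t)_{t\le r\le T}$. Both are completed. Then $\mathcal G_t$ decreases in $t$, and $(x_r)_{r\ge t}$, hence $\alpha_t$, is $\mathcal G_t$-measurable. Since the future increments of $B$ are independent of $\mathcal F_t$, every integrable $\mathcal F_t$-measurable $X$ satisfies
$$\mathbb E[X\mid\mathcal G_t]=\mathbb E[X\mid x_t].$$

## 3. Continuous-time results

### 3.1. Kernel-differentiation formula

Let $Z_t:=\int_0^t\sigma^{-1}dB$. This is a square-integrable martingale.

**Lemma 2** (kernel formula). *For $\Phi$ and $u$ as in Fact 3,*
$$\mathbb E[\Phi(x_t)Z_t]=\int_0^t\mathbb E[\nabla u_r(x_r)]\,dr.$$

*Proof.* By Itô's formula, $u_r(x_r)$ is a bounded martingale with differential $\sigma\nabla u_r(x_r)\cdot dB_r$ and terminal value $\Phi(x_t)$. Its bracket with $Z$ is $\int\nabla u_r(x_r)\,dr$, and $Z_0=0$. ∎

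### 3.2. Divergence formula

**Lemma 3** (divergence formula). *For every $\Phi\in C^1$ with $\Phi$ and $\nabla\Phi$ bounded,*
$$\mathbb E[\nabla\Phi(x_t)]=-\mathbb E[\Phi(x_t)\mu_t].\tag{5}$$
*Consequently, $x_t$ has a density $h_t\in W^{1,1}$, and*
$$s_t:=\nabla\log h_t(x_t)=\mathbb E[\mu_t\mid x_t]=\mathbb E[\mu_t\mid\mathcal G_t].\tag{6}$$

*Proof.* The Jacobian solves $dJ=(\nabla F\,dt+dB\,\nabla\sigma^\top)J$ with $J_0=I$. By Itô's product rule,
$$d(J^\top K)=J^\top\Big(\nabla F^\top dt+\nabla\sigma\,dB^\top+\sum_ia^idB^i-\nabla\sigma\nabla\sigma^\top dt\Big)K=0,$$
where the last term in the parentheses is the bracket. Hence $K^{-1}=J^\top$.

Let $\operatorname{div}_z$ be the divergence in the initial point $z$. For a scalar or matrix field $g$ that is bounded with a bounded continuous derivative, the chain rule gives
$$\operatorname{div}_z\big(g(x_t)K_t\big)=g(x_t)\operatorname{div}_zK_t+\sum_m(\partial_mg)(x_t)\,e_m,\tag{7}$$
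because $\sum_jJ_{mj}Ke_j=KJ^\top e_m=e_m$. We use this identity twice.

First, take the divergence of the equation for $K$ and use (7) with $g=a^i$:
$$d(\operatorname{div}_zK)=\sum_i\big(a^i\operatorname{div}_zK+\operatorname{div}a^i\big)\,dB^i,\qquad\operatorname{div}_zK_0=0.$$
This is the equation for $\lambda$ in (4), so $\operatorname{div}_zK=\lambda$.

Second, let $G(z):=\mathbb E_z[\Phi(x_t)K_t]$. By Fact 1, $G$ is bounded and has a bounded continuous derivative. By (7) with $g=\Phi$,
$$\operatorname{div}G(z)=\mathbb E_z[\Phi(x_t)\lambda_t+\nabla\Phi(x_t)].$$
Since $h_0G\in W^{1,1}$, its divergence integrates to zero:
$$0=\int(G\nabla h_0+h_0\operatorname{div}G)\,dz=\mathbb E\big[\Phi(x_t)(K_t\nu_0+\lambda_t)+\nabla\Phi(x_t)\big].$$
This is (5). Here $\mu_t$ is integrable by Fact 1, because $\mathbb E|\nu_0|=\int|\nabla h_0|<\infty$.

By (5), the distributional gradient of the law of $x_t$ is the finite measure $\mathbb E[\mu_t;\,x_t\in\cdot\,]$. The mollifications of the law therefore converge to it in total variation, so it has a density $h_t$. Now (5) reads $\nabla h_t=h_t\,\mathbb E[\mu_t\mid x_t=\cdot\,]$. Together with Fact 4, this gives (6). ∎

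### 3.3. Divergence-kernel formula

We first combine the two formulas without a schedule. In time integrals we take $s_r$ to be a Borel function of $(r,x_r)$, namely the conditional expectation of $\mu$ given $(r,x_r)$ under $dr\otimes\mathbb P$. Note that $\int_0^T\mathbb E|s_r|\,dr<\infty$ by (6).

**Lemma 4** (backward martingale). *The process $W_t:=Z_t+\int_0^ts_r\,dr$ satisfies*
$$W_T-W_t=\mathbb E[W_T\mid\mathcal G_t].$$

*Proof.* For $\Phi\in C_c^\infty$, apply Lemma 2, then Lemma 3 to $u_r$, and then the Markov property:
$$\mathbb E[\Phi(x_t)Z_t]=\int_0^t\mathbb E[\nabla u_r(x_r)]\,dr=-\int_0^t\mathbb E[u_r(x_r)s_r]\,dr=-\mathbb E\Big[\Phi(x_t)\int_0^ts_r\,dr\Big].$$
Thus $\mathbb E[W_t\mid x_t]=0$, and Fact 4 gives $\mathbb E[W_t\mid\mathcal G_t]=0$. Finally, $W_T-W_t$ is $\mathcal G_t$-measurable. ∎

So $\widehat W_\tau:=W_T-W_{T-\tau}$ is a continuous martingale for the increasing filtration $\mathcal G_{T-\tau}$, and hence for its right-continuous version. Sums of products of increments do not depend on the direction of time, so its bracket has the bounded density $\sigma^{-2}I$. Define
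$$\int_0^tH_r\,\overleftarrow{dW}_r:=\int_{T-t}^TH_{T-\tau}\,d\widehat W_\tau,$$
an ordinary Itô integral in reversed time. If $H$ equals a $\mathcal G_{t_{n+1}}$-measurable matrix on $[t_n,t_{n+1})$, that interval contributes this matrix times $W_{t_{n+1}}-W_{t_n}$.

**Theorem 1** (restated). *There is a continuous process $\nu$ such that $\max_n|\nu^N_n-\nu_{t_n}|\to0$ in probability. Its terminal value is integrable, and $\nabla\log h_T(x_T)=\mathbb E[\nu_T\mid x_T]$.*

*Remark.* Steps 1–3 show that $\nu$ exists and compute it. The score formula is Step 4.

*Proof.* Convergence in probability can be checked along subsequences, and the limit found below does not depend on the subsequence. We may therefore assume that the convergence in Fact 2 is almost sure.

*Step 1: variation of constants.* Define
$$P^N_n:=A_{N-1}\cdots A_n,\qquad P_t:=K_TK_t^{-1}=K_TJ_t^\top.$$
We have $P^N_nK^N_n=K^N_N$, and $K$ is continuous and invertible. So, almost surely, all the $P^N_n$ are invertible for large $N$, and $P^N\to P$ and $(P^N)^{-1}\to P^{-1}$ uniformly over the grid. Each $P^N_n$ is $\mathcal G_{t_n}$-measurable, so $P_t$ is $\mathcal G_t$-measurable. Set
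$$H^N_r:=\alpha_{t_{n+1}}P^N_{n+1},\qquad\beta^N_r:=H^N_r(P^N_n)^{-1}\qquad\text{for }r\in[t_n,t_{n+1}).$$
By Assumption (d), almost surely,
$$H^N\to H:=\alpha P\quad\text{and}\quad\beta^N\to\alpha I\qquad\text{boundedly and a.e. on }[0,T].\tag{8}$$
Since $\alpha$ is backward adapted, $H^N$ is predictable in reversed time. So is its limit $H$, up to a $dr\otimes\mathbb P$-null set.

Let $y^N_n:=P^N_n(\mu^N_n-\nu^N_n)$. Subtracting the recursions for $\mu^N$ and $\nu^N$ and multiplying by $P^N_{n+1}$ gives
$$y^N_{n+1}-y^N_n=H^N_{t_n}\big(\nu^N_n\Delta t+\sigma^{-1}\Delta B_n\big).$$
Substitute $\nu^N_n=\mu^N_n-(P^N_n)^{-1}y^N_n$ and sum:
$$y^N_n=S^N_n-\sum_{k<n}\beta^N_{t_k}y^N_k\Delta t,\qquad S^N_n:=\sum_{k<n}H^N_{t_k}\big(\mu^N_k\Delta t+\sigma^{-1}\Delta B_k\big).\tag{9}$$

*Step 2: the limit of $S^N$.* We claim that $\max_n|S^N_n-S_{t_n}|\to0$ in probability, where
$$S_t:=\int_0^tH_r\,\overleftarrow{dW}_r+\int_0^tH_r(\mu_r-s_r)\,dr.\tag{10}$$
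Let
$$\varepsilon^N_k:=\frac1{\Delta t}\int_{t_k}^{t_{k+1}}\big(\sigma_{t_k}(x_{t_k})^{-1}-\sigma_r(x_r)^{-1}\big)\,dB_r.$$
Regard $\mu^N$ and $\varepsilon^N$ as step functions that take their $k$-th values on $[t_k,t_{k+1})$. By the definition of $W$,
$$S^N_n=\int_0^{t_n}H^N\,\overleftarrow{dW}+\int_0^{t_n}H^N(\mu^N-s)\,dr+\int_0^{t_n}H^N\varepsilon^N\,dr.$$
The first integral converges to the first term of (10), uniformly in probability, because $\int_0^T|H^N-H|^2dr\to0$ by (8). The second converges uniformly to the second term of (10), by (8), Fact 2 and dominated convergence.

It remains to show that the third integral vanishes. Given $x_0=z$, the $\varepsilon^N_k$ are forward martingale differences. Assumptions (a) and (b) give $\mathbb E_z|x_r-x_{\lfloor r\rfloor}|^2\le C(1+|z|^2)\Delta t$, and hence $\mathbb E_z|\varepsilon^N_k|^2\le C(1+|z|^2)$. So $\|\varepsilon^N\|_{L^2[0,T]}$ is bounded in probability. By Doob's inequality,
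$$\eta_N:=\sup_t\Big|\int_0^t\varepsilon^N\,dr\Big|\quad\text{satisfies}\quad\mathbb E_z\eta_N^2\le C(1+|z|^2)\Delta t,$$
so $\eta_N\to0$ in probability. Since $H^m$ has $m$ steps,
$$\sup_t\Big|\int_0^tH^N\varepsilon^N\,dr\Big|\le\|H^N-H^m\|_{L^2[0,T]}\,\|\varepsilon^N\|_{L^2[0,T]}+2m\,\eta_N\sup_r|H^m_r|.$$
Let $N\to\infty$ and then $m\to\infty$. By (8), the claim follows.

*Step 3: the limit of $\nu^N$.* On each path, the equation $y_t=S_t-\int_0^t\alpha_ry_r\,dr$ has the continuous solution
$$y_t=S_t-\int_0^t\alpha_r\,e^{-\int_r^t\alpha}\,S_r\,dr.$$
Subtract this equation from (9). The discrete Gronwall inequality gives
$$\max_n|y^N_n-y_{t_n}|\le e^{T\sup|\beta^N|}\Big(\max_n|S^N_n-S_{t_n}|+\int_0^T\big|\beta^N_ry_{\lfloor r\rfloor}-\alpha_ry_r\big|\,dr\Big).$$
The right side tends to zero in probability, by (8) and Step 2. Hence $\nu^N$ converges in the stated sense to the continuous process $\nu:=\mu-P^{-1}y$. Since $P_T=I$,
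$$\nu_T=\mu_T-S_T+\int_0^T\alpha_t\,e^{-\int_t^T\alpha}\,S_t\,dt.\tag{11}$$

*Step 4: the conditional mean.* Condition on $x_0$ and use Fact 1 with $H_r=\alpha_rK_TJ_r^\top$ and $\mu_r=K_r\nu_0+\lambda_r$. This gives
$$\mathbb E|H_r|^2\le C,\qquad\mathbb E\big[|H_r||\mu_r|\big]\le C(1+\mathbb E|\nu_0|).$$
Since $H_r$ is $\mathcal G_r$-measurable, (6) gives the second bound for $\mathbb E[|H_r||s_r|]$ as well. Hence $\sup_t\mathbb E|S_t|<\infty$.

The first term of (10) is the increment of a square-integrable martingale after the reversed time $T-t$, so it has mean zero given $\mathcal G_t$. By (6), the integrand of the second term has mean zero given $\mathcal G_r$, and $\mathcal G_r\supset\mathcal G_t$ for $r\le t$. Therefore
$$\mathbb E[S_t\mid\mathcal G_t]=0\qquad\text{for every }t.$$
In (11), the factor $\alpha_te^{-\int_t^T\alpha}$ is bounded and $\mathcal G_t$-measurable, and $x_T$ is also $\mathcal G_t$-measurable. So $\nu_T$ is integrable, and the last two terms of (11) have mean zero given $x_T$. By Lemma 3,
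$$\mathbb E[\nu_T\mid x_T]=\mathbb E[\mu_T\mid x_T]=\nabla\log h_T(x_T).\qquad∎$$

### 3.4. Scope and shortcomings

Some regularity of the paths of $\alpha$ is needed for $\nu$ to be defined at all. If $\alpha$ is the indicator of the dyadic multiples of $T$, then (3) sees $\alpha=1$ when $N=2^k$. When $N=3^k$, it sees $\alpha=0$ before the last step.

The constant bound on $\alpha$ enters only in Step 4, since Steps 1–3 need only that each path be bounded. By Hölder's inequality, Step 4 also works if $\alpha$ is bounded below, $\sup_t|\alpha_t|$ has all moments, and $\nu_0\in L^q$ for some $q>1$.

Our hypotheses allow coefficients of linear growth. Like those of [10], they exclude the superlinear drifts in the numerical examples of [9]. Our constants depend on $T$, so we prove no long-time bound on $\nu_T$. We also do not treat the companion formulas of [9] for discrete time or singular initial laws.

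## Data availability statement

This paper uses no data or code.
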